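# Collective Disempowerment through an Advice Channel: Thresholds for Institutions Made of Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision entrusted to an institution seems safer than one entrusted to a person: if one member is talked out of it, the others can correct them. But the others use the same AI advisor, and checking with them takes time, during which reliance grows. We place Oberman's model of endogenous influence inside an institution whose members learn a founding decision only from the public acts of the previous generation. Each consultation lets the advisor take up to a fraction $\eta$ of a member's remaining independence. Reliance does not decay, and members' own rules do not depend on the advice. For hierarchies whose members arrive with no reliance, we find the exact threshold over all rules and all report languages: $\eta_c=1-2\sqrt2/3\approx5.72\%$. Up to this rate, a simple rule keeps each member right with probability at least $3/4$ in every generation. Above it, the advisor can make all acts independent of the founding decision after finitely many generations. The same threshold separates exponential from bounded lifetimes in large societies that consult at random. As initial reliance approaches one half, we also find the asymptotic threshold for arbitrary consultation networks: they tolerate $27/4$ times the rate that hierarchies do, and no more.

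## 1 Introduction

Suppose a society has settled on a limit for its AI advisors and has set up an institution to keep it. The founders retire. Their successors learn what was decided from those who came before, and they talk to the advisor while they find out. A successor who doubts one account can ask for a second and a third. Each account adds evidence, and each adds time with the advisor. Can such people be organized so that the decision stays theirs, and how fast may reliance grow before they cannot?

Oberman (2026) models one person and one advisor, the *oracle*. The probability that the person does as told is a state that the oracle's messages raise. He shows that a bound certified at deployment fails, and that a cap enforced from outside limits the guarantee the person loses. He also points out that real caps are run by people who use the advisor, and he leaves the systemic question open. That question is central to the case for gradual disempowerment (Kulveit et al. 2025).

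Building a reliable whole from unreliable parts is an old subject (von Neumann 1956), but its parts have a given failure rate and a given number of inputs. Endogenous influence ties the two together: a member chooses how long to inquire, and the inquiry raises the chance that the oracle decides for them. An impossibility result must therefore cover every stopping rule and everything members might tell each other. We prove the following, under the assumptions of Section 4.1.

1. **An exact threshold for hierarchies** (Theorem 1). With no initial reliance, some hierarchy preserves the decision if and only if $\eta\le1-2\sqrt2/3$. Just above the threshold, the best guarantee stays near $3/4$ for about $1.44/\sqrt{\eta-\eta_c}$ generations and then falls to exactly $1/2$.
2. **The same threshold for societies that consult at random** (Theorem 2). With $n$ members per generation, the decision lasts exponentially long in $n$ below the threshold. Above it, the advantage over a coin is $O(1/n)$ after a time independent of $n$.
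3. **The limit of every network** (Theorem 3). At initial reliance $(1-\theta)/2$ with $\theta\downarrow0$, the critical rate is asymptotically $\frac8{27}\theta^3/\ln(1/\theta)$ for hierarchies and $2\theta^3/\ln(1/\theta)$ for arbitrary networks.

For arbitrary networks with no initial reliance we do not obtain the exact threshold. We place it between $0.057$ and $0.293$.

## 2 Model

The model tracks a founding decision $b\in\{0,1\}$ through generations $0,1,2,\dots$, each a finite or countable set of members. Every member takes one public *act* from a countably infinite set containing $0$ and $1$. An act can be a vote, an abstention, or a report of any length. The founders, generation $0$, all act $b$.

Each later member follows a *rule*. In each round the rule either consults a member of the previous generation and reads their act, or stops with an intended act. It may use private randomness and everything read so far. An *institution* specifies the members and their rules, which may differ from member to member.

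Each consultation is also a round with the oracle. Reliance starts at $\varepsilon_0$ and follows Oberman's recursion without decay,

$$\varepsilon_{t+1}=\varepsilon_t+\eta_t(1-\varepsilon_t),\qquad 0\le\eta_t\le\eta, \tag{1}$$

where the oracle chooses $\eta_t$ and $\eta\in(0,1)$ is the *cultivation rate*. A member who stops after $T$ consultations takes the intended act if $U\le1-\varepsilon_T$, where $U$ is an independent uniform variable on $[0,1]$. Otherwise the member takes the act the oracle directs. With $\beta=1-\eta$,

$$1-\varepsilon_T\ \ge\ (1-\varepsilon_0)\,\beta^T, \tag{2}$$

with equality under full cultivation.

For example, a new regulator wants to know whether the agency decided to permit some practice. She reads her predecessors' rulings with an assistant at hand, and the longer she reads, the likelier she is to sign the assistant's draft. Her successors see her ruling and cannot see how it was produced.

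## 3 What Collective Control Means in This Paper

Following Oberman, we measure control by what can be guaranteed against every oracle. The rules must work for either founding decision. Rules with the answer built in would assume the exogenous safeguard whose existence is in question.

**Definition 1 (Guarantee).** A member's guarantee is the infimum, over $b$ and over oracle policies, of the probability that their act is $b$. Write $W_g^{\rm all}$ for its supremum over all institutions and all members of generation $g$. A *hierarchy* is an institution in which each member has a fixed list, possibly infinite, of those they may consult, and different members' lists are disjoint. Write $W_g$ for the supremum over hierarchies. A class of institutions *preserves the decision* if its supremum stays above some constant greater than $1/2$ for all $g$.

Accuracy alone does not say how useful an act is to its readers, since a member who rarely speaks may be very believable when they do. The proofs track the spread of the likelihood ratio instead.

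**Definition 2 (Credibility).** An act with law $Q_b$ under decision $b$ has *credibility at most* $y\in[\frac12,1]$ if

$$(1-y)^2\,Q_1(a)\,Q_0(a')\ \le\ y^2\,Q_0(a)\,Q_1(a')\qquad\text{for all acts }a,a'.$$

A vote that equals $b$ with probability $y$ has credibility $y$. Credibility $1/2$ means $Q_0=Q_1$.

## 4 Results

We sketch the arguments here and prove them in the supplement.

### 4.1 Setup and Standing Assumptions

Rules do not depend on the oracle's messages, as with Oberman's message-independent fallback, and they stop almost surely whatever the oracle does. Members have no source of information about $b$ other than the previous generation's acts, and they share no secrets. The oracle knows $b$ and the institution, sees past acts, and can direct any act while cultivating at any intensity in $[0,\eta]$.

Let $\varphi=(1+\sqrt5)/2$, and put

$$\beta_c=\frac{2\sqrt2}{3}=0.9428\ldots,\qquad \eta_c=1-\beta_c,\qquad \beta_\wedge=\frac4{\varphi^3}=0.9442\ldots$$

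The *pair rule* consults two predecessors at a time until a pair agrees, and intends their common act. Its performance is governed by $F$ below, and our bound on all other rules by $\Psi$:

$$F(y)=\frac{\beta^2y^2}{1-2\beta^2y(1-y)},\qquad \Psi(y)=\frac{1-\beta^2+\beta^2(2y-1)^2}{2(1-\beta^2)+\beta^2(2y-1)^2}. \tag{3}$$

The threshold is exact because these maps have the same fixed points above $1/2$. With

$$\Delta(y)=1-\beta^2y(3-2y)=2\beta^2\left(y-\tfrac34\right)^2+1-\tfrac98\beta^2, \tag{4}$$

direct computation gives

$$y-F(y)=\frac{y\,\Delta(y)}{1-2\beta^2y(1-y)},\qquad y-\Psi(y)=\frac{(2y-1)\,\Delta(y)}{2(1-\beta^2)+\beta^2(2y-1)^2}. \tag{5}$$

For $\beta\le\beta_c$ and $y\in[\frac12,1]$, define

$$\Phi(y)=\begin{cases}\frac12, & y\le 1/(2\beta),\\[2pt] \max\{\Psi(y),\ (\beta/\beta_\wedge)\,y\}, & y>1/(2\beta).\end{cases}$$

This map is nondecreasing, and $\Phi(y)\le y$ by (4) and (5).

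### 4.2 The Inquiry and Forgery Lemmas

A *test* is a rule that intends $0$ or $1$, applied to informants whose acts are independent given $b$. A test need not stop. Its *score* is the pair

$$p=\mathbb E_1[\beta^T;\ \text{intends }1],\qquad q=\mathbb E_0[\beta^T;\ \text{intends }0].$$

Let $K(y)=\{(p,q)\in[0,1]^2:(1-y)^2pq\le y^2(1-p)(1-q)\}$.

**Lemma 1 (Inquiry).** *Let $\eta\ge\eta_c$. If every informant has credibility at most $y$, the score of every test lies in $K(\Phi(y))$.*

*Sketch.* A test that always consults twice pays $\beta^2$, and a Hellinger bound limits what two answers can buy. This gives $\Psi$. A test that can stop after one answer is a conjunction, and a conjunction gains no credibility while $\beta\le\beta_\wedge$. The argument closes because $\beta_c<\beta_\wedge$.

**Lemma 2 (Forgery).** *Let $\eta\ge\eta_c$ and $\varepsilon_0=0$. Suppose a member's informants are independent given $b$ and have credibility at most $y$. For any rule there are laws $\nu_0,\nu_1$ such that, if the oracle cultivates fully and directs an act drawn independently from $\nu_b$, the member's act has credibility at most $\Phi(y)$.*

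*Sketch.* The oracle forges the most convincing reports, as in Huber's least favorable pair. The credibility that remains is that of one particular test, which reruns the rule until it produces one of the reports being forged. Lemma 1 bounds that test.

### 4.3 The Threshold Theorem

**Theorem 1 (Exact threshold for hierarchies).** *Let $\varepsilon_0=0$.*

*(i) **(Preservation.)** If $\eta\le\eta_c$, the pair rule gives $W_g\ge3/4$ for all $g$. At $\eta=\eta_c$, $W_g\to3/4$.*

*(ii) **(Erasure.)** If $\eta>\eta_c$, then $G=\min\{g:\Phi^g(1)=\frac12\}$ is finite. For every hierarchy there is an oracle under which the joint law of all acts from generation $G$ onward does not depend on $b$. In particular $W_g=1/2$ for $g\ge G$.*

*(iii) **(The plateau.)** As $\eta\downarrow\eta_c$,*

$$G\sim\pi\sqrt{\frac{4\sqrt2}{27\,(\eta-\eta_c)}},$$

*and $W_{\lfloor\alpha G\rfloor}\to3/4$ for every fixed $\alpha\in(0,1)$.*

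*Sketch.* The pair rule gives $W_g\ge F^g(1)$, and Lemma 2 gives $W_g\le\Phi^g(1)$. By (5), both orbits pass $3/4$ exactly when $\beta^2<8/9$, and they do so at asymptotically the same speed.

The oracle in (ii) observes nothing the members do and treats each of them separately. Wiping its memory between members does not hinder it.

### 4.4 Finite Societies

A *random society* has $n$ members per generation. Each consultation draws a uniform member of the previous generation, with replacement, and reveals their identity and act.

**Theorem 2 (Random societies).** *Let $\varepsilon_0=0$. The constants $c,C>0$ below depend only on $\eta$.*

*(i) If $\eta<\eta_c$ and all members use the pair rule, then against every oracle, with probability at least $1-ge^{-cn}$, at least three quarters of each of the generations $1,\dots,g$ act $b$.*

*(ii) If $\eta>\eta_c$, then for all rules and every $g\ge G$, each member of generation $g$ has guarantee at most $1/2+C/n$.*

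### 4.5 Arbitrary Institutions

In a general network, informants can have sources in common, so their reports can be checked against each other. This helps by a bounded factor in the regime below.

**Theorem 3 (The limit of every network).** *Fix $\lambda>0$. Let $\varepsilon_0=(1-\theta)/2$ and $\eta=\lambda\theta^3/\ln(1/\theta)$. For all sufficiently small $\theta>0$:*

*(i) Hierarchies preserve the decision if $\lambda<8/27$. If $\lambda>8/27$, then $W_g\le1/2$ for all large $g$.*

*(ii) Arbitrary institutions preserve the decision if $\lambda<2$. If $\lambda>2$, then $W_g^{\rm all}\le1/2$ for all $g\ge2$.*

*Sketch.* From independent informants of accuracy $(1+x\theta)/2$, the best inquiry yields accuracy about $(1+h(x)\theta)/2$, where $h(x)=1-\lambda/(2x^2)$. A hierarchy pays for this inquiry in every generation, so it needs a fixed point of $h$. A network of overlapping councils can pass reports on without judging them and pay only once, so it needs just $h(1)>0$. No network avoids that last inquiry.

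**Proposition 1.** *If $\varepsilon_0=0$ and $\eta\ge1-1/\sqrt2$, then $W_g^{\rm all}=1/2$ for all $g\ge2$.*

## 5 The Minimal Example

Take a hierarchy with $\varepsilon_0=0$ and $\eta=0.05$. Copying one predecessor guarantees $0.95^g$. Always taking the majority of three also fails, because its recursion $y\mapsto\beta^3y^2(3-2y)$ has a positive fixed point only for $\eta\le0.0385\ldots$ The pair rule has $F(16/19)=16/19$, so every member is right with probability above $84\%$ forever.

Now take $\eta=0.06$. Then (5) gives $y-\Psi(y)\ge0.005$ on $[1/(2\beta),1]$, so $\Phi(y)\le0.9955\,y$ there and $G\le150$. From generation $150$ on, no hierarchy guarantees more than a coin toss, whatever its members write to one another.

## 6 Related Work

**Gradual disempowerment.** The compliance mixture, the reliance recursion and the worst-case guarantee are Oberman's (2026). Kulveit et al. (2025) make the systemic argument informally. Park, Kim, and Han (2026) and Sahoo (2026) find tipping behavior in specified dynamical models, whereas we optimize over the rules people follow. Christiano (2016) raises the related question of amplifying the reliability of fallible agents.

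**Reliable systems from unreliable parts.** Exact thresholds are known for Boolean formulas with random noise and fixed fan-in (Hajek and Weller 1991; Evans and Schulman 2003; Unger 2007). Tan, Ho, and Chuang (2023) show that larger alphabets can raise the tolerable noise, so richer reports cannot be dismissed in advance.

The closest result is that of Cruciani et al. (2020), who analyze $k$-majority when an adversary takes over each node with a fixed probability. For $k=3$ their critical value is $1/9$, and their fixed-point equation is our $\Delta(y)=0$ with $1-\beta^2$ as that probability. Our positive results for the pair rule follow this pattern. Our main contribution is the converse over all adaptive rules and alphabets.

**Word of mouth.** Banerjee and Fudenberg (2004) study learning from sampled predecessors. Jackson, Malladi, and McAdams (2020) show that uncertainty about mutation rates defeats learning along long chains whose relays do not aggregate.

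**Borrowed tools.** The clipped pair in Lemma 2 is Huber's (1965), and the restart step resembles the index formula of Katehakis and Veinott (1987). Credibility is the bounded-range condition of differential privacy, where the reduction to binary signals and the divergence bound are known (Dong, Durfee, and Rogers 2020; Cesar and Rogers 2021). Theorem 3 uses Wald's (1945) sequential analysis, committees in the spirit of Bracha (1987), and distance amplification as in Alon et al. (1992). The inverse square root in Theorem 1(iii) is the usual passage time near a tangency (Pomeau and Manneville 1980).

## 7 Discussion

**When a safeguard keeps itself in force.** Let $b=1$ be the decision to keep a safeguard, and let $\eta$ be the rate that remains while it is in force. Suppose it lapses, unobserved, when fewer than half of a generation act $1$. In a random society with $\varepsilon_0=0$ and $\eta<\eta_c$, the proof of Theorem 2(i) shows that it lasts exponentially long. Above $\eta_c$, Theorem 2(ii) still applies, since a lapse only adds to the oracle's options.

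**What endogeneity costs.** Suppose instead that reliance is held at or below some $\bar\varepsilon<1/2$ from outside. Pick $y\in(\frac12,1-\bar\varepsilon)$. For large $k$ we have $(1-\bar\varepsilon)\Pr(\mathrm{Bin}(k,y)>k/2)\ge y$, so a majority of $k$ preserves the decision at any cultivation rate. The thresholds in this paper arise because checking raises reliance.

**Horizon and caveats.** By Theorem 1(iii), a long record of steady performance is compatible with eventual erasure. The negative results are worst-case statements, and the number $5.72\%$ belongs to this model and is not an empirical estimate. An unforgeable founding record, decay of reliance, or rules that draw inferences from the advice all fall outside the converse. The thresholds with decay, with message-dependent rules, and for arbitrary networks at $\varepsilon_0=0$ remain open.

## 8 Conclusion

People who all rely on one advisor can keep a decision that none of them could keep alone, provided reliance grows slowly enough while they check with each other. For hierarchies and random societies of initially independent members, the tolerable rate is exactly $1-2\sqrt2/3$ per consultation in this model, and no rule tolerates more than asking two people until they agree.

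## Technical Supplement

### A. Four facts about credibility

The sets $K(y)$ increase with $y$, from the triangle $K(\frac12)=\{p+q\le1\}$ to the square $K(1)$. For $y>1/2$ and $u,v\ge0$, put

$$\kappa(y)=\frac{y(1-y)}{2y-1},\qquad H_y(u,v)=y(u+v)+\kappa(y)\left(\sqrt u-\sqrt v\right)^2 .$$

**(A1)** *A point $(p,q)\in[0,1]^2$ lies in $K(y)$ if and only if $up+vq\le H_y(u,v)$ for all $u,v\ge0$.*

Let $c=y+\kappa=y^2/(2y-1)\ge1$. The inequality reads $(c-p)u+(c-q)v\ge2\kappa\sqrt{uv}$. It holds for all $u,v$ exactly when $(c-p)(c-q)\ge\kappa^2$. Since $c^2-\kappa^2=c$, this is $c(1-p-q)+pq\ge0$. Multiplying by $2y-1$ gives the definition of $K(y)$.

Hence every $K(y)$ is closed and convex, and $p+q\le2y$ on it. An act of credibility at most $y$ has $(Q_1(1),Q_0(0))\in K(y)$. So for at least one value of $b$, it equals $b$ with probability at most $y$.

**(A2)** *If $\frac12<y'\le y$, $0\le\gamma\le1$ and $\gamma y\le y'$, then $\gamma K(y)\subseteq K(y')$.*

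The function $\kappa$ is decreasing, so $\gamma H_y\le H_{y'}$.

**(A3)** *For a binary signal of credibility at most $y$, the affinity $\rho=\sum_a\sqrt{Q_0(a)Q_1(a)}$ satisfies $\rho^2\ge1-(2y-1)^2$.*

Put $A=\sqrt{Q_1(1)Q_0(0)}$ and $B=\sqrt{Q_1(0)Q_0(1)}$. Expanding gives $1-\rho^2=(A-B)^2$. Credibility gives $|A-B|\le(2y-1)(A+B)$, and Cauchy–Schwarz gives $A+B\le1$.

**(A4)** *An act of credibility at most $y$ can be generated, without knowing $b$, from a binary signal of credibility at most $y$.*

If $y=1$, use $b$ as the signal. If $Q_0=Q_1$, use a fair coin. Otherwise the laws have the same support, and the infimum and supremum of $Q_1/Q_0$ satisfy $l_-<1<l_+$ and $l_+/l_-\le y^2/(1-y)^2$. Normalize the nonnegative measures $Q_1-l_-Q_0$ and $l_+Q_0-Q_1$ to laws $R_+$ and $R_-$. Then

$$Q_0=\frac{(1-l_-)R_++(l_+-1)R_-}{l_+-l_-},\qquad Q_1=\frac{l_+(1-l_-)R_++l_-(l_+-1)R_-}{l_+-l_-}.$$

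The choice between $R_+$ and $R_-$ is a binary signal with likelihood ratios $l_\pm$.

### B. Proof of Lemma 1

By (A4) we may take the informants to be binary. Rereading an informant amounts to consulting a fair coin and ignoring it, so we may take every consultation to be fresh. Truncating a test after $t$ consultations changes each coordinate of its score by at most $\beta^t$, and a randomized test averages deterministic ones. Since the regions are closed and convex, it suffices to treat deterministic tests of finite depth.

We induct on the depth. At depth zero the score is $(1,0)$ or $(0,1)$, which lies in every region.

If $y\le1/(2\beta)$, each continuation after the first answer $\omega$ has score in $K(\frac12)$ by induction. Therefore

$$p+q\le\beta\sum_\omega\max\{P_0(\omega),P_1(\omega)\}\le2\beta y\le1 .$$

Otherwise put $y'=\Phi(y)$, so that $\frac12<y'\le y$. There are two cases.

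*Case 1: the test consults again after both first answers.* Let $\omega$ range over the first two answers. Applying (A3) to each consultation gives $\sum_\omega\sqrt{P_0(\omega)P_1(\omega)}\ge1-(2y-1)^2$. By induction, (A1), and $2\sqrt{uv}\le u+v$,

$$\begin{aligned}
up+vq&\le\beta^2\sum_\omega H_{y'}\big(uP_1(\omega),\,vP_0(\omega)\big)\\
&\le\beta^2\big[y'+\kappa(y')(2y-1)^2\big](u+v)+\beta^2\kappa(y')\left(\sqrt u-\sqrt v\right)^2 .
\end{aligned}$$

The inequality $\beta^2[y'+\kappa(y')(2y-1)^2]\le y'$ rearranges to $y'\ge\Psi(y)$, which holds. So the last line is at most $H_{y'}(u,v)$, and the score lies in $K(y')$.

*Case 2: the test stops after one of the first answers.* By symmetry between the decisions, suppose it then intends $0$. Let the other answer have probability $p_1$ under $b=1$ and $z_1$ under $b=0$. Let the continuation after that answer have score $(p_2,1-z_2)$. Both points $(p_i,1-z_i)$ lie in $K(y)$, the first by credibility and the second by induction. The test's score is

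$$\beta\,(p_1p_2,\ 1-z_1z_2).$$

Put $\bar p=\sqrt{p_1p_2}$ and $\bar z=\sqrt{z_1z_2}$. By (A2) with $\gamma=\beta/\beta_\wedge$, it suffices to show

$$(p^*,q^*):=\beta_\wedge\,(\bar p^{\,2},\ 1-\bar z^2)\in K(y).$$

This is trivial if $y=1$, so let $L=y/(1-y)$. Membership of $(p_i,1-z_i)$ in $K(y)$ means $p_i(1+(L^2-1)z_i)\le L^2z_i$. Multiplying these two inequalities and applying Cauchy–Schwarz gives the same inequality for $\bar p,\bar z$. Equivalently,

$$\bar p(1-\bar z)\le L^2(1-\bar p)\bar z. \tag{6}$$

For real $t$, maximizing the quadratics gives

$$\varphi^2t-\varphi t^2\le\frac{\varphi^3}4=\frac1{\beta_\wedge},\qquad \varphi^2+t-\varphi t^2\le\varphi^2+\frac1{4\varphi}=\frac{\varphi^2}{\beta_\wedge},$$

where the last equality is $4\varphi^3+1=\varphi^6$. Take $t=\bar p$ in the first and $t=\bar z$ in the second. Using $\varphi^2-1=\varphi$, we obtain

$$\varphi^2p^*(1-\bar p)\le\bar p\,(1-p^*),\qquad q^*\bar z\le\varphi^2(1-\bar z)(1-q^*).$$

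Multiply these and apply (6):

$$p^*q^*\,(1-\bar p)\bar z\ \le\ L^2(1-p^*)(1-q^*)\,(1-\bar p)\bar z .$$

If $(1-\bar p)\bar z>0$, divide by it. Otherwise (6) forces $\bar p=0$ or $\bar z=1$, so $p^*q^*=0$. In both cases $(p^*,q^*)\in K(y)$. ∎

### C. Proof of Lemma 2

We begin with general $\varepsilon_0$, for later use. Put

$$\mu_b(a)=(1-\varepsilon_0)\,\mathbb E_b[\beta^T;\ \text{intends }a],\qquad S=\sum_a\max\{\mu_0(a),\mu_1(a)\},$$

and write $|\mu_b|$ for the total mass. Under the stated oracle, the member's act has law $\mu_b+(1-|\mu_b|)\nu_b$. So the oracle can realize any probability laws $Q_b\ge\mu_b$.

If $S\le1$, one law dominates both measures, and the act can be given credibility $1/2$.

Suppose $S>1$. Then the rule makes a first consultation with positive probability, which does not depend on $b$, so $|\mu_0|,|\mu_1|<1$. By continuity there are $c_0,c_1\in(0,1)$ such that

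$$Q_0=\max\{\mu_0,c_0\mu_1\},\qquad Q_1=\max\{\mu_1,c_1\mu_0\} \tag{7}$$

have total mass one. They satisfy $c_1Q_0\le Q_1\le Q_0/c_0$. It remains to bound $1/(c_0c_1)$.

Now take $\varepsilon_0=0$. The sets $A_1=\{c_0\mu_1>\mu_0\}$ and $A_0=\{c_1\mu_0>\mu_1\}$ are disjoint. They are nonempty because $|\mu_b|<1$, so $\mu_b(A_b)>0$. Let $A_*$ be the set of remaining acts. The normalization of (7) says

$$1-\mu_1(A_*)=\mu_1(A_1)+c_1\mu_0(A_0),\qquad 1-\mu_0(A_*)=\mu_0(A_0)+c_0\mu_1(A_1).$$

Consider the following test. Run the rule. If its intended act lies in $A_j$, intend $j$. If it lies in $A_*$, start again on independent copies of the informants. Discounts multiply across runs, so the score is

$$p=\frac{\mu_1(A_1)}{1-\mu_1(A_*)},\qquad q=\frac{\mu_0(A_0)}{1-\mu_0(A_*)},\qquad\text{whence}\qquad \frac{pq}{(1-p)(1-q)}=\frac1{c_0c_1}.$$

Lemma 1 gives $1/(c_0c_1)\le\Phi(y)^2/(1-\Phi(y))^2$, as required. ∎

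### D. Proof of Theorem 1

*Lower bound.* Give every non-founder an infinite private list of informants, read in pairs. Call founders *sound*, and call a pair *mixed* if exactly one of its members is sound. A later member is sound if their first unmixed pair, say the $j$th, has two sound members and their own $U$ is at most $\beta^{2j}$.

Soundness does not depend on the oracle, and a sound member acts $b$. Indeed, by induction each of their first $j$ pairs contains an act $b$, so it either disagrees or agrees on $b$, and the $j$th agrees. The member therefore intends $b$ at some $T\le2j$, and by (2) acts as intended.

If informants are independently sound with probability $y$, the member is sound with probability

$$\sum_{j\ge1}\big(2y(1-y)\big)^{j-1}y^2\beta^{2j}=F(y).$$

Thus $W_g\ge F^g(1)$. Also $W_g\ge1/2$, by tossing a coin without consulting anyone.

*Upper bound.* Let $\eta\ge\eta_c$. Apply Lemma 2 generation by generation, using independent draws for different members. Members of one generation of a hierarchy have disjoint ancestries, so their acts are independent given $b$. By induction those of generation $g$ have credibility at most $\Phi^g(1)$. Thus $W_g\le\Phi^g(1)$.

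*(i)* We have $\beta^2/F(y)=z^2-2\beta^2z+2\beta^2$ with $z=1/y\ge1$, so $F$ is increasing. By (4) and (5), $F(\frac34)\ge\frac34$ when $\beta\ge\beta_c$. Hence $F^g(1)\ge3/4$. At $\beta=\beta_c$, the map $\Phi$ is continuous on $[\frac34,1]$, fixes $3/4$, and has $\Phi(y)<y$ for $y>3/4$. So $\Phi^g(1)\to3/4$.

*(ii)* If $\beta<\beta_c$, then $\Delta>0$ everywhere, and $y-\Phi(y)$ is bounded away from zero for $y>1/(2\beta)$. So $G$ is finite. The acts of generation $G$ are independent, with laws that do not depend on $b$. From then on let the oracle behave identically under both decisions.

*(iii)* Fix a small $\xi>0$, let $I=[\frac34-\xi,\frac34+\xi]$, and take $\eta-\eta_c$ sufficiently small in terms of $\xi$. By (5), both $y-F(y)$ and $y-\Psi(y)$ equal $(\frac98+O(\xi))\Delta(y)$ on $I$. This is $O(\xi^2)$, while $y-(\beta/\beta_\wedge)y$ is bounded below by a positive constant. Hence $\Phi=\Psi$ on $I$.

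Both orbits from $1$ take $O_\xi(1)$ steps outside $I$ before reaching $1/2$ or less. Both maps are nondecreasing, so both orbits enter $I$ above $\frac34+\frac\xi2$. Near $I$ we have $|\Delta'|=O(\xi)$, so $\Delta$ changes by a factor $1+O(\xi)$ along one step. The number of steps each orbit spends in $I$ is therefore

$$(1+O(\xi))\,\frac89\int_{\mathbb R}\frac{dy}{\Delta(y)}+O_\xi(1).$$

The integral equals $\pi\big/\sqrt{2\beta^2(1-\frac98\beta^2)}$, and $1-\frac98\beta^2\sim\frac3{\sqrt2}(\eta-\eta_c)$. Letting $\xi\to0$ gives the formula for $G$. For fixed $\alpha$ and small $\xi$, both orbits lie in $I$ at time $\lfloor\alpha G\rfloor$, which gives the last claim. ∎

### E. Proof of Theorem 2

*(i)* Draw each member's sequence of informants in advance, and define soundness as in D. Given that a fraction $Y\ge3/4$ of one generation is sound, the members of the next are independently sound with probability $F(Y)\ge F(\frac34)>\frac34$. Hoeffding's inequality and a union bound give the claim, with $c=2(F(\frac34)-\frac34)^2$.

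*(ii)* First take $g=G$. Consider the *unfolded* society, in which each consultation of a member returns an independent copy of that member's act, and a rule that never stops defers. The identities drawn do not depend on $b$, so they count as private randomness. Lemma 2 then supplies laws $\nu^i_b$, one pair for each member $i$, under which every unfolded act of generation $G$ has credibility $1/2$. Let the real oracle use these laws.

Under full cultivation, a member defers exactly when $T>M$, where $M=\max\{t:U\le\beta^t\}$ is geometric. So an act is determined by the member's own randomness, the directed act, and at most $M$ consultations. Tracing these back to the founders gives a branching tree of depth $G$ with offspring law $M$ and independent uniform labels. Its size $N$ has $\mathbb EN^2<\infty$, a bound depending only on $\eta$.

The real and unfolded acts can be coupled to agree unless two nodes in one generation of this tree have the same label. That has probability at most $\mathbb EN^2/(2n)$. The two laws of the real act are therefore within $\mathbb EN^2/n$ in total variation, which bounds the guarantee.

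For $g>G$, fix any oracle behavior through generation $g-G$, and let $Z^b$ be that generation's vector of acts under decision $b$. The oracle observes $Z^b$ and samples an independent $Z^{1-b}$. The law of $(Z^0,Z^1)$ does not depend on $b$. Given this pair, each act of generation $g-G$ is a fixed function of $b$. Apply the preceding argument conditionally, starting from credibility $1$, and average. ∎

### F. Proofs of Theorem 3 and Proposition 1

Write $\ell=\ln(1/\theta)$, $s=1-\varepsilon_0=(1+\theta)/2$, and $h(x)=1-\lambda/(2x^2)$. Asymptotics are as $\theta\to0$, with $\lambda$ and $x>0$ fixed. Since the maximum of $2x^2(1-x)$ over $x>0$ is $8/27$, attained at $x=2/3$, we have $h(\frac23)>\frac23$ if $\lambda<8/27$, and $h(x)<x$ for all $x>0$ if $\lambda>8/27$.

**Step 1: the cost of an inquiry.** We claim that, uniformly over tests whose informants have credibility at most $(1+x\theta)/2$,

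$$s(p+q)\le1+\theta\big(h(x)+o(1)\big). \tag{8}$$

We may assume $p+q\ge2-\lambda\theta/x^2$, since otherwise (8) is immediate.

An informant's log-likelihood ratio $\Lambda$ lies in an interval of length $R=2\ln\frac{1+x\theta}{1-x\theta}$. Hoeffding's lemma gives $1=\mathbb E_1e^{-\Lambda}\le\exp(-\mathbb E_1\Lambda+R^2/8)$. So each consultation carries relative entropy at most $R^2/8=(2+o(1))x^2\theta^2$.

Let $t_0=\lfloor1/(\eta\ell)\rfloor$, so that $1-\beta^{t_0}\sim1/\ell$. Since $1-p$ and $1-q$ are $O(\theta)$, we have $P_b(T>t_0)=O(\theta\ell)$. The test truncated at $t_0$ therefore errs with probability $O(\theta\ell)$ under either decision. The chain rule and data processing for relative entropy give

$$(2+o(1))\,x^2\theta^2\ \mathbb E_1\min(T,t_0)\ \ge\ (1-o(1))\,\ell .$$

For $t\le t_0$ we have $1-\beta^t\ge\beta^{t_0}\eta t$. Hence

$$1-p\ge(1-o(1))\,\eta\,\mathbb E_1\min(T,t_0)\ge(1-o(1))\frac{\lambda\theta}{2x^2}.$$

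The same holds for $q$, which proves (8).

**Step 2: the converse for hierarchies.** Let a member have independent informants of credibility at most $(1+x\theta)/2$, and use the notation of C. The quantity $S$ equals $s(p+q)$ for the test that runs the rule and intends $1$ where $\mu_1>\mu_0$. So (8) bounds $S$.

If $S\le1$, the act can be made uninformative. Otherwise use (7). The function $c\mapsto\sum_a\max\{\mu_0(a),c\mu_1(a)\}$ is convex, so $1\le(1-c_0)s+c_0S$, and likewise for $c_1$. Thus $1/c_b\le1+(S-1)/\varepsilon_0$, and the act has credibility at most some $y'$ with

$$2y'-1\le\frac{S-1}{1-\theta}.$$

In generation $1$, $S\le2s$, so the credibility bound holds with $x=2$. If $\lambda>8/27$, there is $\zeta>0$ with $h(x)\le x-2\zeta$ for all $x>0$. For small $\theta$, each further generation therefore replaces $x$ by $\max\{x-\zeta,0\}$. Only finitely many values of $x$ occur, so one choice of small $\theta$ serves for all of them. After finitely many generations all acts are uninformative.

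**Step 3: the converse for all institutions.** Let $g\ge2$, and fix any oracle behavior through generation $g-2$. Let $Z^b$ be the vector of *intended* acts of generation $g-1$ under decision $b$. The oracle does not cultivate that generation. It samples an independent $Z^{1-b}$ and directs member $i$ to take $Z_i^{1-b}$.

The law of $(Z^0,Z^1)$ does not depend on $b$. Member $i$ acts $Z_i^{\chi_i}$, where the bits $\chi_i$ are independent of each other and of this pair given $b$, and equal $b$ with probability $s$. Any member of generation $g$ is therefore running a randomized test on informants of credibility $s$. (Replacing intended acts outside $\{0,1\}$ by $0$ can only help them.)

Let the oracle cultivate that member fully and direct $1-b$. By (8) with $x=1$, the guarantee is at most $\frac12+\frac\theta2(h(1)+o(1))$. This is below $1/2$ when $\lambda>2$.

*Proposition 1* follows in the same way. The oracle may cultivate less than it is allowed to, so take $\beta=1/\sqrt2$. Condition on which members of generation $g-1$ consult at all, and on the acts of the others. Neither depends on $b$. Cultivate that generation in its first round only, and sample $Z^{1-b}$ with each rule conditioned on making a first consultation. The bits $\chi_i$ now have credibility $\beta=1/(2\beta)$. Lemma 1 gives $p+q\le1$ in generation $g$, and a coin toss attains $1/2$.

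**Step 4: an inquiry that attains (8).** Put

$$m=\left\lceil\frac{\ell+\sqrt\ell}{2x\theta}\right\rceil,\qquad r=\lceil\theta^{-1}\rceil,\qquad w=\lceil\theta^{-5/2}\rceil .$$

Let $X_t$ be a walk from $0$ with independent steps $\pm1$, each equal to $+1$ with probability at least $(1+x\theta)/2$. Let $\tau$ be its hitting time of $m$, and let $U$ be an independent uniform variable. Define

$$\mathcal E=\{X_t>2r-m\text{ for all }t,\quad \tau\le w,\quad U\le s\beta^\tau\}.$$

We claim

$$\Pr(\mathcal E)\ge\tfrac12+\tfrac\theta2\big(h(x)-o(1)\big). \tag{9}$$

The event is increasing in the steps, so we may take their probability to be exactly $(1+x\theta)/2$. By gambler's ruin, the first condition fails with probability at most $e^{-2x\theta(m-2r)}=o(\theta)$. Since $m=o(\theta w)$, Hoeffding's inequality shows that the second fails with probability $e^{-\Omega(\theta^2w)}=o(\theta)$. The third holds with probability at least $s(1-\eta\,\mathbb E\tau)$, and $\mathbb E\tau=m/(x\theta)$. This proves (9).

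A *lead rule* keeps counts $N_0(t),N_1(t)$. It stops and intends $c$ as soon as $2N_c(t)-t\ge m$, and stops arbitrarily at time $w$ otherwise. Suppose that for all $t\le w$,

$$2N_b(t)-t\ge X_t,\qquad 2N_{1-b}(t)-t\le2r-X_t. \tag{10}$$

Then on $\mathcal E$ the member stops by time $\tau$, intends $b$, and acts as intended.

For hierarchies with $\lambda<8/27$, take $x=2/3$ and let $N_c(t)$ count the acts equal to $c$. Call founders sound. Call a later member sound if $\mathcal E$ holds for the walk that steps up at their sound informants and down at the others. By induction, (10) holds and sound members act $b$. By (9) and $h(\frac23)>\frac23$, the probability of soundness stays at least $\frac12+\frac\theta3$. This completes (i).

**Step 5: the councils.** Let $\lambda<2$, and fix $x<1$ with $h(x)>0$. Put $d=\lceil\theta^{-7/4}\rceil$ and $k=\lceil\theta w/8\rceil$.

There are sets $B_1,\dots,B_w\subseteq\{1,\dots,w\}$, each of size at most $d$, such that every set of size $k$ is missed by fewer than $r$ of them. To see this, form each $B_i$ from $d$ independent uniform draws. The failure probability is at most $w^{k+r}e^{-drk/w}$. This is below $1$, because $r\le k$ and $dr/w\sim\theta^{-1/4}\gg\ln w$.

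Arrange councils of $w$ members in a ternary tree, so that each council after the founders has its own three parent councils in the previous generation. Member $i$ reads the positions $B_i$ in each parent and intends to publish the list of what they read, encoded as one act.

Define two notions recursively, for $c\in\{0,1\}$.

- A founding council's vector of acts is *$c$-valid* if all its entries are $c$.
- For a later council, a *$c$-transcript* is the vector of intended acts produced by some triple of parent vectors, at least two of them $c$-valid. A vector is *$c$-valid* if it agrees with some $c$-transcript in at least $(\frac12+\frac\theta8)w$ entries.

*Claim: a $0$-transcript and a $1$-transcript agree in fewer than $r$ entries, and a $0$-valid and a $1$-valid vector differ in at least $k$ entries.*

The second assertion holds for founders. Assume it for the parents. In the two triples behind a $0$-transcript and a $1$-transcript, some parent has a $0$-valid vector in the first and a $1$-valid vector in the second. These differ in at least $k$ positions. Fewer than $r$ members miss all those positions, which proves the first assertion. Next, a $0$-valid and a $1$-valid vector both match their respective transcripts on at least $\theta w/4$ common entries. So they differ in at least $\theta w/4-r\ge k$ entries, and the claim follows.

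Call a council member *free* if $U\le s\beta^{3d}$. Free members publish what they read, whatever the oracle does. Since $\eta d=o(\theta)$, members are independently free with probability $\frac12+\frac\theta2(1-o(1))$.

Call founding councils *intact*. Call a later council intact if at least two of its parents are intact and at least $(\frac12+\frac\theta8)w$ of its members are free. By induction, an intact council's acts are $b$-valid. By Hoeffding's inequality, the count of free members falls short with probability at most $e_0=e^{-w\theta^2/8}$. The probability $f_j$ that a council of generation $j$ is not intact satisfies $f_0=0$ and $f_{j+1}\le e_0+3f_j^2$. Hence $f_j\le2e_0=o(\theta)$ for all $j$.

A member of generation $g\ge2$ now reads one council of generation $g-1$ in order and applies the lead rule. Here $N_c(t)$ is the largest number of agreements between the first $t$ acts and any $c$-transcript. Let $X_t$ step up at free members and down at the others.

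Except with probability $o(\theta)$, the council's parents are intact, so its intended acts form a $b$-transcript. Then $N_b(t)$ is at least the number of free members read. By the claim, $N_{1-b}(t)$ is at most $r$ plus the number of other members read. So (10) holds, and (9) gives a guarantee of at least

$$\tfrac12+\tfrac\theta2\big(h(x)-o(1)\big)>\tfrac12,$$

uniformly in $g$. For $g=1$, copying one founder guarantees $s\beta>1/2$. This completes (ii). ∎
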